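# Identification and Minimax Estimation of Causal Estimands with a Binary Confounder and a Continuous Outcome Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a confounder and an outcome each affect their own missingness, nonparametric identification is usually obtained from completeness conditions. One of these cannot hold for a binary confounder and a continuous outcome, and Ria, Islam and Latif (2026) report this as the case in which their method fails. We determine what can be achieved in that case when the outcome has additive errors with one unknown law. The response probabilities are unknown and may differ between treatment and mediator groups.

If the confounder has the same nonzero coefficient in every group, the average treatment effect and the natural direct and indirect effects are identified for every positive error density. If its coefficients differ by at most $\Delta$, the minimax mean absolute error has order $n^{-1/2}+\Delta/\log n$, and one estimator attains this order for all $\Delta$. The rate requires bounded parameters, a log error density with bounded second derivative, and cell probabilities, response probabilities and confounder coefficients bounded away from zero. The lower bound already holds for normal errors and monotone response. For non-normal errors with a regular tail, the same estimator converges at rate $n^{-1/2}$, provided no two confounder coefficients cancel. With a separate error law in each arm, identification fails.

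## 1 Introduction

Causal inference from observational data requires adjustment for confounders, and mediation analysis further divides the average treatment effect (ATE) into a natural direct effect (NDE) and a natural indirect effect (NIE). Both tasks become harder when data are missing not at random (MNAR). Consider the effect of education on earnings, confounded by whether a person's family owned its home. Respondents may withhold either answer because of its value, and their willingness to answer may also depend on education.

Nonparametric work on this problem rests largely on completeness. D'Haultfœuille (2010) used it to identify an outcome's response probability, and Yang et al. (2019) used it for MNAR confounders. Zuo et al. (2025) and Shan et al. (2024) developed related results for mediation. Zuo and Yang (2026) identified conditional effects when covariates, treatment and outcome may all be missing. Li et al. (2023) replaced completeness by a representer condition. With a binary shadow variable, that condition would make the outcome a linear combination of two conditional probabilities, which is impossible for an unbounded outcome.

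Ria, Islam and Latif (2026), henceforth RIL, allow the confounder and the outcome to be MNAR together. In their Mechanisms III and VI, each variable affects its own missingness, and identification requires completeness in both directions. Their Scenario B, with a binary confounder and a continuous outcome, violates this requirement. They observe bias in that scenario and attribute it to the violation.

Other approaches replace completeness by a parametric model for the outcome (Tang et al., 2003; Zhao and Shao, 2015; Zhao and Ma, 2022), for the response probability (Wang et al., 2014), or for both (Miao et al., 2016). D'Haultfœuille and Maurel (2013) instead assume that selection becomes independent of the covariates for large outcomes. Ma et al. (2026) allow arbitrary response probabilities bounded away from zero and obtain logarithmic minimax rates for a normal mean. These results do not cover an unknown error law combined with an unknown response function in each arm.

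The objective of this paper is to establish how far RIL's results extend to Scenario B under additive errors. The central result is a matching pair of upper and lower bounds. They show that the price of losing completeness is proportional to the interaction between treatment and confounder, and disappears without such interaction.

Several ideas are borrowed. Cancelling the response probability in a density ratio is standard in the shadow-variable literature, and aligning shifted curves is as in Härdle and Marron (1990). Our use of the outcome's tail is related to D'Haultfœuille and Maurel (2013). The Kolmogorov-distance part of the estimator and the truncated likelihood ratio in the lower bound follow the approach of Ma et al. (2026). The exceptional role of the normal law recalls Reiersøl (1950).

Section 2 defines the estimands, and Section 3 presents the identification and estimation results. Section 4 relates them to RIL's simulation design, and Section 5 discusses their limitations. The remaining proofs are in Supplementary Sections S1–S3.

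## 2 Causal Estimands

### 2.1 Average Treatment Effect

Let the treatment $A$ and the confounder $X$ be binary, and let the outcome $Y$ be real valued. Write $\mu_{ax}=E(Y\mid A=a,X=x)$. Under consistency, positivity and unconfoundedness given $X$, the ATE is

$$\tau=\sum_x P(X=x)(\mu_{1x}-\mu_{0x}).$$

### 2.2 Natural Direct and Indirect Effects

For a binary mediator $M$, write $\mu_{amx}=E(Y\mid A=a,M=m,X=x)$ and $p(m\mid a,x)=P(M=m\mid A=a,X=x)$. Under consistency, composition, positivity and sequential ignorability (Imai et al., 2010),

$$\begin{aligned}
\mathrm{NDE}&=\sum_{x,m}P(X=x)\,p(m\mid0,x)\,(\mu_{1mx}-\mu_{0mx}),\\
\mathrm{NIE}&=\sum_xP(X=x)\{p(1\mid1,x)-p(1\mid0,x)\}(\mu_{11x}-\mu_{10x}).
\end{aligned}$$

To treat both problems together, define the group $G=A$ for the ATE and $G=(A,M)$ for mediation. Each estimand is a function of the probabilities $\pi_{gx}=P(G=g,X=x)$ and the contrasts $\mu_{gx}-\mu_{hx}$.

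## 3 Identification and Estimation with Missing Confounder and Outcome

Let $R^X$ and $R^Y$ equal one when $X$ and $Y$, respectively, are observed. The data are $n$ independent copies of $(G,R^X,R^Y,R^XX,R^YY)$. Put

$$r_g(x)=P(R^X=1\mid G=g,X=x),\qquad t_g(y)=P(R^Y=1\mid G=g,Y=y).$$

*Assumption 1:* $R^X\perp\!\!\!\perp(Y,R^Y)\mid(G,X)$ and $R^Y\perp\!\!\!\perp(X,R^X)\mid(G,Y)$. The outcome satisfies

$$Y=\alpha_G+(X-\tfrac12)\beta_G+\varepsilon,$$

where $\varepsilon$ is independent of $(G,X)$ and has mean zero and a positive density $f$. Every $\beta_g$ is nonzero, and $\pi_{gx}$, $r_g(x)$ and $t_g(y)$ are positive.

The first two restrictions are RIL's Mechanism III when $G=A$, and their Mechanism VI when $G=(A,M)$. The mean model is saturated. Completeness in $X$ fails because two linear equations cannot determine a function of a continuous outcome.

For convergence rates, write $\ell=\log f$ and fix constants $B\ge24$ and $0<c<1$.

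*Assumption 2:* (a) The function $\ell$ is twice continuously differentiable, and

$$|\ell''|\le B,\quad E\varepsilon^2\le B,\quad|\alpha_g|\le B,\quad B^{-1}\le|\beta_g|\le B,\quad\pi_{gx}\ge B^{-1},\quad r_g(x)\ge c.$$

(b) $t_g(y)\ge c$ for all $g$ and $y$.

For suitable $B$, part (a) admits normal and logistic errors, finite normal mixtures, and Student errors with finite variance. The response functions $t_g$ need only be measurable.

*Definition 1:* The interaction of a law $P$ is $\Delta(P)=\max_{g,h}|\beta_g-\beta_h|$. The class $\mathcal P$ consists of the laws satisfying Assumptions 1 and 2. The class $\mathcal P_0$ consists of those satisfying Assumptions 1 and 2(a), with $\Delta(P)=0$ and $t_g(y)\ge ce^{-By^2}$.

For the ATE, $\Delta(P)$ is the absolute difference between the two conditional treatment effects. The weaker response bound in $\mathcal P_0$ admits logistic and probit nonresponse. Throughout, $C$ denotes a constant depending only on $B$ and $c$, and a tilde marks the parameters of a second law $\tilde P$.

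### 3.1 Average Treatment Effect

#### 3.1.1 No Interaction

Suppose first that education changes mean earnings by the same amount at both levels of the confounder.

*Theorem 1:* (i) Among the laws satisfying Assumption 1 with $\Delta(P)=0$, the ATE is identifiable. (ii) There is an estimator with $\sup_{P\in\mathcal P_0}E_P|\hat\tau-\tau|\le Cn^{-1/2}$.

**Identification**

Given $(G=g,X=x,R^X=1)$, the reported outcomes have the observable sub-density

$$q_{gx}(y)=t_g(y)f(y-\mu_{gx}).$$

The response function cancels from the ratio

$$\lambda_g(y):=\log\frac{q_{g1}(y)}{q_{g0}(y)}=\ell(y-\alpha_g-\beta_g/2)-\ell(y-\alpha_g+\beta_g/2).\tag{1}$$

When all $\beta_g$ equal $\beta$, we have $\lambda_g(y)=\lambda(y-\alpha_g)$ for a single function $\lambda$. If a second law without interaction has the same observed distribution, then $\lambda$ is invariant almost everywhere under translation by $z=(\tilde\alpha_h-\alpha_h)-(\tilde\alpha_g-\alpha_g)$.

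For almost every $y$, the sequence $f(y+k\beta)$, $k\in\mathbb Z$, is summable, so it has a smallest maximizing index. Let $E$ be the set of $y$ for which this index is zero. The translates of $E$ by $\beta\mathbb Z$ partition the line up to a null set, so $E$ has measure $|\beta|$.

Membership in $E$ depends only on the ratios $f(y+k\beta)/f(y)$, whose logarithms are signed sums of translates of $\lambda$. Hence $E$ is also invariant under translation by $z$. A periodic set has measure zero or infinity, so $z=0$. This identifies the contrasts.

It remains to identify $\pi_{gx}$. Put $s_{gx}=\pi_{gx}\{1-r_g(x)\}$. The outcome has sub-density

$$s_{g0}q_{g0}(y)+s_{g1}q_{g1}(y)\tag{2}$$

on the event $\{G=g,R^X=0,R^Y=1\}$. The functions $q_{g0}$ and $q_{g1}$ are linearly independent, because a density cannot be proportional to a nontrivial translate of itself. Thus (2) identifies $s_{gx}$. Adding the observed probability $\pi_{gx}r_g(x)$ gives $\pi_{gx}$, which proves (i).

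**Estimation**

We estimate the integrated ratio $\Lambda_g(y)=\int_0^y\lambda_g$. Partition the line into bins $I_j=[j/\sqrt n,(j+1)/\sqrt n)$. Let $N_{gx}$ count the units with $G=g$, $X=x$ and $R^X=1$. Let $N_{gxj}$ count those among them with a reported outcome in $I_j$. Define

$$\hat\lambda_g(y)=\log\frac{N_{g1j}+1}{N_{g0j}+1}-\log\frac{N_{g1}+1}{N_{g0}+1}\quad(y\in I_j),\qquad\hat\Lambda_g(y)=\int_0^y\hat\lambda_g.$$

Let $d_K$ be the largest difference between two laws over events that fix $(G,R^X,R^Y,R^XX)$ and place $R^YY$ in an interval. With $P_n$ the empirical law and $\|h\|_*=\sum_{W=1}^\infty e^{-W^3}\sup_{|y|\le W}|h(y)|$, put

$$\begin{aligned}
D(P,\tilde P)&=d_K(P,\tilde P)+\sum_g\|\Lambda_g-\tilde\Lambda_g\|_*,\\
\hat D(\tilde P)&=d_K(P_n,\tilde P)+\sum_g\|\hat\Lambda_g-\tilde\Lambda_g\|_*.
\end{aligned}$$

Choose $\hat P$ to minimize $\hat D$ within $1/n$, and report $\hat\tau=\tau(\hat P)$. The minimization is over $\mathcal P_0$ for Theorem 1 and over $\mathcal P$ for Theorems 2 and 3. Both classes are separable under $D$, so searching a fixed countable dense subset makes the choice measurable.

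#### 3.1.2 Interaction between Treatment and Confounder

When $\beta_0\ne\beta_1$, the two curves in (1) need not be translates of each other. The next theorem gives the order of the resulting loss.

*Theorem 2:* For every $n\ge6$ and $0\le\Delta\le2B$,

$$C^{-1}\Big(\frac1{\sqrt n}+\frac\Delta{\log n}\Big)\le\inf_{\hat\tau}\ \sup_{P\in\mathcal P:\ \Delta(P)\le\Delta}E_P|\hat\tau-\tau|\le C\Big(\frac1{\sqrt n}+\frac\Delta{\log n}\Big).$$

The estimator $\tau(\hat P)$, which does not use $\Delta$, attains the upper bound. The lower bound remains valid if the errors are normal with unknown variance and the $t_g$ are continuous and nondecreasing.

**Identification**

Lemma 1 below and Assumption 2(b) give

$$\beta_g=\lim_{y\to\infty}\frac{\Lambda_g(y)}{-\frac12\log\{q_{g0}(y)q_{g1}(y)\}}.$$

A sample reaches only as far as the region where the denominator has order $\log n$. Accordingly, each $\beta_g$ can be estimated with error of order $1/\log n$. Comparing the two arms improves on this, because the error in $\beta_g$ enters the treatment contrasts only after multiplication by $\beta_1-\beta_0$. For $P,\tilde P\in\mathcal P$ we prove

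$$|\tau(\tilde P)-\tau(P)|\le C\Big\{D(P,\tilde P)+\frac{\Delta(P)}{\log\{2+1/D(P,\tilde P)\}}\Big\},\tag{3}$$

where the right side is zero if $D=0$. In particular, $\tau$ is identifiable in $\mathcal P$.

Assumption 2(b) cannot be replaced here by the weaker response bound of $\mathcal P_0$. Section S3 gives two normal models that satisfy the weaker bound and have identical observed laws but different ATEs.

**Estimation**

Inequality (3) involves the interaction of only one of the two laws, and this is why the estimator adapts. It also gives confidence intervals. For $0<\omega<1$, take the closed convex hull of

$$\{\tau(\tilde P):\tilde P\in\mathcal P,\ \hat D(\tilde P)<C/(\omega\sqrt n)\}.$$

For large enough $C$, this interval has coverage at least $1-\omega$ throughout $\mathcal P$. Its expected length is at most $C_\omega\{n^{-1/2}+\Delta(P)/\log n\}$.

Under normal errors with variance $\sigma^2$, equation (1) becomes $\lambda_g(y)=\beta_g(y-\alpha_g)/\sigma^2$. Multiplying $\sigma^2$ and all the $\beta_g$ by one constant leaves every curve unchanged. Among laws with a regular tail, this obstruction is peculiar to the normal law.

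*Theorem 3:* Let $\mathcal F$ be a set of error densities that satisfy Assumption 2(a), compact under locally uniform convergence. Suppose that no member is normal, and that each has a limit $\lim_{y\to+\infty}\ell''(y)$. Then the estimator in Theorem 2 satisfies

$$E_P|\hat\tau-\tau|\le C_{\mathcal F}\,n^{-1/2}$$

for every $P\in\mathcal P$ with $f\in\mathcal F$ and $|\beta_0+\beta_1|\ge1/B$.

The estimator does not use $\mathcal F$. The last condition holds whenever the confounder acts in the same direction in both arms. The theorem applies, for example, to logistic or Student errors with scale in a compact interval.

#### 3.1.3 Separate Error Laws

The common error law cannot be dropped. Let $\mathcal P^+$ be defined like $\mathcal P$, except that each arm has its own error density.

*Theorem 4:* Let $P\in\mathcal P$ have standard normal errors.

(i) If $|\alpha_1|<B$ and $c<\inf t_1\le\sup t_1<1$, some $\tilde P\in\mathcal P^+$ has the same observed law and a different ATE.

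(ii) If $|\beta_0|,|\beta_1|\le b\le2\pi$, every $\tilde P\in\mathcal P^+$ with the same observed law satisfies

$$|\tau(\tilde P)-\tau(P)|\le\frac4c\sum_{k\ge1}\frac{2\pi k}b\,e^{-2\pi^2k^2/b^2}.$$

For $b=1$, the bound is below $7\times10^{-8}/c$. Point identification fails, but the remaining ambiguity can be very small.

### 3.2 Natural Direct and Indirect Effects

Now let $G=(A,M)$. The coefficient $\beta_{am}$ measures the effect of the confounder at treatment $a$ and mediator value $m$. Interaction between treatment and mediator is carried by $\alpha_{am}$ and is allowed even when $\Delta(P)=0$.

*Theorem 5:* Theorems 1 and 2 hold with $\tau$ replaced by either the NDE or the NIE. So does Theorem 3, provided $|\beta_g+\beta_h|\ge1/B$ for all groups $g$ and $h$.

The identification argument in Section 3.1.1 applies to any two groups. The supplementary proofs likewise treat all three estimands together.

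## 4 Implications for the Simulation Design

In RIL's Scenario B, the outcome is normal and the binary confounder has a coefficient $\theta_x$ that depends on neither treatment nor mediator. Conditional on their fully observed covariate, the designs for Mechanisms III and VI satisfy Assumption 1 with $\Delta(P)=0$, provided $\theta_x\ne0$.

Theorems 1(i) and 5 then identify the conditional effects, and averaging over that covariate identifies the ATE, NDE and NIE. This uses neither normality nor the logistic response model. When $\theta_x\ne0$, the reported bias therefore cannot be explained by non-identification of these estimands. We have not investigated its actual cause.

Without the additional covariate, the regression is $Y=\theta_0+\theta_aA+\theta_xX+\varepsilon$. Over $\{P\in\mathcal P:\Delta(P)=0\}$, its three coefficients behave in three different ways, as verified in Section S3.

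| Coefficient | Minimax mean absolute error |
|---|---|
| Treatment, $\theta_a$ | Order $n^{-1/2}$ |
| Confounder, $\theta_x$ | Order $1/\log n$ |
| Intercept, $\theta_0$ | Bounded away from zero (not identified) |

## 5 Discussion

Under additive errors with a common law, a binary confounder suffices to recover causal contrasts for a continuous outcome, even when both variables affect their own missingness. The joint distribution need not be identified. Under Assumptions 1 and 2, the best worst-case accuracy is of order $n^{-1/2}+\Delta/\log n$.

The results have several limitations. The additive model is a substantive restriction, and the rates exclude confounder coefficients near zero. The constants are not sharp. The minimum-distance estimator shows that the rates are attainable, but we give no efficient algorithm for computing it.

Further work could address efficiency bounds in the root-$n$ cases, convergence rates with continuous fully observed covariates, and the case $\beta_1=-\beta_0$ excluded from Theorem 3.

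## Supplementary Material

### S1 Preliminary Bounds

Implied constants depend only on $B$ and $c$. For real $b$, define the commuting operators

$$T_bh(y)=\int_{-b/2}^{b/2}h(y+u)\,du,\qquad S_b=T_b/b,\qquad V_bh(y)=\frac{h(y+b/2)+h(y-b/2)}2,$$

where $S_0$ is the identity. Then $\partial T_b/\partial b=V_b$, and (1) gives

$$\Lambda_g(y)=T_{\beta_g}\ell(-\alpha_g)-T_{\beta_g}\ell(y-\alpha_g).\tag{4}$$

*Lemma 1:* Under Assumptions 1 and 2(a),

$$-C(1+y^2)\le\ell(y)\le C-2\log(1+|y|),\qquad|\ell'(y)|\le C(1+|y|).$$

With $C_0=1+\frac12\log(B/2\pi)$, the function $(C_0-\ell)^{1/2}$ is $C$-Lipschitz. Moreover, $|\lambda_g'|\le B^2$ and

$$\Lambda_g(y)=-\beta_g\ell(y-\alpha_g)+O(1),\qquad\tfrac12\sum_x\ell(y-\mu_{gx})=\ell(y-\alpha_g)+O(1).\tag{5}$$

*Proof.* Taylor's theorem gives $f(y+u)\ge f(y)\exp\{u\ell'(y)-Bu^2/2\}$. Integrating over $u$ yields

$$\ell(y)+\ell'(y)^2/(2B)\le C_0-1,$$

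which implies the Lipschitz assertion. By Chebyshev's inequality, $f\ge3/(16\sqrt B)$ somewhere in $[-2\sqrt B,2\sqrt B]$. The lower bound on $\ell$ and the bound on $\ell'$ follow.

The same Taylor bound gives $P(|\varepsilon-y|\le1)\ge2e^{-B/2}f(y)$. Chebyshev's inequality then gives the upper bound on $\ell$. The remaining assertions follow from (1), (4) and $|\ell''|\le B$, since linear Taylor terms cancel in symmetric averages. ∎

*Lemma 2:* For $P\in\mathcal P\cup\mathcal P_0$, we have $E_P\hat D(P)\le Cn^{-1/2}$.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\,d_K(P_n,P)\le Cn^{-1/2}$. It therefore suffices to prove, for integers $W\ge1$, that

$$E\sup_{|y|\le W}|\hat\Lambda_g(y)-\Lambda_g(y)|\le e^{CW^2}n^{-1/2}.\tag{6}$$

Replace each count plus one in $\hat\lambda_g$ by the mean of that count. The result is $\log(\int_{I_j}q_{g1}/\int_{I_j}q_{g0})$, which lies between the extreme values of $\lambda_g$ on $I_j$. It thus differs from $\lambda_g$ by at most $B^2n^{-1/2}$, however irregular $t_g$ is.

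For a binomial count $N$ with mean $\nu$, put $Z=(N+1)/\nu$. We have $0\le Z-1-\log Z\le Z-2+1/Z$ and $E(1/Z)\le1$. Consequently,

$$E\Big|\log\frac{N+1}\nu-\frac{N-\nu}\nu\Big|\le\frac2\nu.$$

By Lemma 1, the bins meeting $[-W,W]$ have means $\nu_{gxj}\ge\sqrt n\,e^{-CW^2}$. The integrated remainders therefore satisfy (6).

The integrated linear terms are piecewise linear in $y$, so it suffices to bound them at bin endpoints. At a positive endpoint $y$, each has the form

$$n^{-1}\sum_i\{\psi_i\,1(0\le Y_i<y)-E[\psi_i\,1(0\le Y_i<y)]\}.$$

Here $\psi_i=\sqrt n/\nu_{gxj}\le e^{CW^2}$ if unit $i$ is counted in $N_{gxj}$ for one of these bins, and $\psi_i=0$ otherwise. Symmetrize, order the observations by $Y_i$, and apply Doob's inequality to the resulting Rademacher partial sums. The expected supremum is at most $Ce^{CW^2}n^{-1/2}$. Negative endpoints are handled in the same way.

Finally, $EN_{gx}\ge cn/B$, so the terms involving $N_{gx}$ contribute at most $CWn^{-1/2}$. ∎

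### S2 Stability of the Identified Quantities

Write $Q_{gx}(I)=\int_Iq_{gx}$ for an interval $I$. This is a ratio of observed probabilities whose denominator is at least $c/B$. Hence

$$|Q_{gx}(I)-\tilde Q_{gx}(I)|\le C\,d_K(P,\tilde P).\tag{7}$$

*Lemma 3:* For $P,\tilde P\in\mathcal P\cup\mathcal P_0$, we have $|\tilde\pi_{gx}-\pi_{gx}|\le C\,d_K(P,\tilde P)$.

*Proof.* Equations (2) and (7) give $|\sum_x(\tilde s_{gx}-s_{gx})Q_{gx}(I)|\le Cd_K$ for every interval $I$.

By Lemma 1, there is a fixed $W$ with $\Lambda_g(\pm W)/\beta_g\ge1$. Thus $\lambda_g/\beta_g$ is at least $1/W$ somewhere in $[0,W]$, and at most $-1/W$ somewhere in $[-W,0]$. Since $\lambda_g$ is Lipschitz, there are two intervals $I_\pm$ of fixed length on which it has opposite signs and is bounded away from zero.

The quantities $Q_{g0}(I_\pm)$ are bounded below, and the ratios $Q_{g1}(I_\pm)/Q_{g0}(I_\pm)$ are separated by a fixed amount. The matrix $(Q_{gx}(I_\pm))$ therefore has a uniformly bounded inverse, so $|\tilde s_{gx}-s_{gx}|\le Cd_K$. The remaining part $\pi_{gx}r_g(x)$ of $\pi_{gx}$ is an observed probability. ∎

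*Lemma 4:* If $P,\tilde P\in\mathcal P$ and $d_K(P,\tilde P)\le\delta$ with $\delta>0$, then $|\tilde\beta_g-\beta_g|\le C/\log(2+1/\delta)$.

*Proof.* We may assume that $\delta$ is smaller than a fixed constant. Suppress $g$, and put $L(y)=-\ell(y-\alpha)$ and $\kappa=\frac18\log(1/\delta)$. Let $v$ be the first positive point with $L(v)=\kappa$. Lemma 1 gives $v\le C\delta^{-1/16}$.

The Lipschitz assertion of Lemma 1 gives $L\le\kappa+C\sqrt\kappa$ within distance $B$ of $[0,v]$. Since $t\ge c$, both $q_0$ and $q_1$ are at least $\delta^{1/4}$ on $[0,v+1]$. For $0\le y\le v$ and $I=[y,y+\delta^{1/2}]$, inequality (7) now yields

$$\log\{\tilde Q_x(I)/Q_x(I)\}=O(\delta^{1/4}).\tag{8}$$

Both $\lambda$ and $\tilde\lambda$ are Lipschitz, so $\tilde\lambda-\lambda=O(\delta^{1/4})$ on $[0,v]$. Integration gives $\tilde\Lambda(v)-\Lambda(v)=O(1)$.

Next take $y=v$. The bounds $c\le t\le1$ and $|\ell'(u)|\le C(1+|u|)$ give

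$$\log\{Q_x(I)/|I|\}=\ell(v-\mu_x)+O(1),$$

and the same holds under $\tilde P$. Average over $x$ and use (5) and (8) to obtain $\tilde L(v)=\kappa+O(1)$. By (5) again, $\Lambda(v)=\beta\kappa+O(1)$ and $\tilde\Lambda(v)=\tilde\beta\kappa+O(1)$. Hence $|\tilde\beta-\beta|\le C/\kappa$. ∎

For the next lemma, label any two groups 0 and 1, write $D=D(P,\tilde P)$, and put

$$d=\beta_1-\beta_0,\qquad e_g=\tilde\beta_g-\beta_g,\qquad z=(\tilde\alpha_0-\alpha_0)-(\tilde\alpha_1-\alpha_1).$$

*Lemma 5:* (i) If both laws belong to $\mathcal P$, or both belong to $\mathcal P_0$, then

$$|z|+|e_1-e_0|\le C(D+|de_0|).$$

(ii) If $\tilde P\in\mathcal P$ and $P$ satisfies the conditions of Theorem 3 for these two groups, then

$$|z|+|e_1-e_0|+|de_0|\le C_{\mathcal F}D.$$

*Proof.* *Step 1: an exact decomposition.* By (4) and commutativity,

$$T_{\tilde\beta_1}\tilde\Lambda_0(y+\tilde\alpha_0)-T_{\tilde\beta_0}\tilde\Lambda_1(y+\tilde\alpha_1)$$

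is constant in $y$. Replace each $\tilde\Lambda_g$ by $\Lambda_g$, apply (4), and translate $y$. The function

$$F(y)=T_{\tilde\beta_1}T_{\beta_0}\ell(y+z)-T_{\tilde\beta_0}T_{\beta_1}\ell(y)$$

then satisfies

$$\sup_{|y|\le W}|F(y)-F(0)|\le C_WD\quad\text{for every }W.\tag{9}$$

If $H''=h$, then

$$T_aT_bh(y)=\sum_\pm H\big(y\pm\tfrac{a+b}2\big)-\sum_\pm H\big(y\pm\tfrac{a-b}2\big).$$

It follows that $T_aT_{a+d+e}-T_{a+e}T_{a+d}=-T_dT_e$. Apply this with $a=\beta_0$ and $e=e_0$, and use $\partial T_b/\partial b=V_b$, to obtain

$$\begin{aligned}
F(y)={}&z\int_0^1T_{\tilde\beta_1}T_{\beta_0}\ell'(y+sz)\,ds\\
&+(e_1-e_0)\int_0^1V_{\tilde\beta_1-s(e_1-e_0)}T_{\beta_0}\ell(y)\,ds\\
&-de_0\,S_dS_{e_0}\ell(y).
\end{aligned}\tag{10}$$

*Step 2: a recurrence that cannot hold.* Suppose that $K(y)\to-\infty$ as $|y|\to\infty$, and that $b\ne0$. We claim that

$$u_1K(y+b)+u_2K(y)\text{ is constant in }y\quad\Longrightarrow\quad u_1=u_2=0.\tag{11}$$

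If exactly one coefficient vanished, $K$ would be constant. If neither vanished, $K(kb)$ would satisfy a first-order affine recurrence on $\mathbb Z$. Such a sequence is either an arithmetic progression or bounded in at least one direction. It cannot tend to $-\infty$ in both directions, which proves the claim.

*Step 3: proof of (i).* Put $\rho=|z|+|e_1-e_0|$. If the bound fails, there is a sequence of pairs with $\rho>0$ and $(D+|de_0|)/\rho\to0$. Since $\rho$ is bounded, $D\to0$ and $de_0\to0$. Also $e_1-e_0\to0$. This follows from Lemma 4 in $\mathcal P$, and holds identically in $\mathcal P_0$.

By Lemma 1 and the Arzelà–Ascoli theorem, we may pass to a subsequence along which the scalar parameters converge and $\ell,\ell'$ converge locally uniformly. Use the same symbols for the limits. The limiting $\ell$ tends to $-\infty$ at both ends of the line.

Equations (9) and (10) show that $K(y+z)-K(y)$ is constant in the limit, where $K=S_{\tilde\beta_1}S_{\beta_0}\ell$. By (11), the limit of $z$ is zero.

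Now divide (10) by $\rho$. Along a further subsequence, $(z,e_1-e_0)/\rho$ converges to some $(\dot z,\dot e)\ne0$. By (9),

$$\dot z\,T_{\tilde\beta_1}T_{\beta_0}\ell'+\dot e\,V_{\tilde\beta_1}T_{\beta_0}\ell$$

is constant. With $K=S_{\beta_0}\ell$, this says that

$$(\dot e/2+\dot z)K(y+\tilde\beta_1/2)+(\dot e/2-\dot z)K(y-\tilde\beta_1/2)$$

is constant. By (11), $\dot z=\dot e=0$, a contradiction.

*Step 4: proof of (ii).* Put $\rho=|z|+|e_1-e_0|+|de_0|$, and suppose that $D/\rho\to0$ along a sequence. Lemma 4 gives $e_0,e_1\to0$, and part (i) gives $z\to0$. Take subsequential limits as before, now with the limiting density in $\mathcal F$. For some $(\dot z,\dot e,\dot w)\ne0$,

$$\dot z\,T_{\beta_1}T_{\beta_0}\ell'+\dot e\,V_{\beta_1}T_{\beta_0}\ell-\dot w\,S_d\ell$$

is constant. This expression equals $\nu*\ell$ for a compactly supported finite signed measure $\nu$. Its Fourier multiplier satisfies

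$$\xi\hat\nu(\xi)=4i\dot z\sin\frac{\beta_0\xi}2\sin\frac{\beta_1\xi}2+\dot e\Big\{\sin\frac{(\beta_0+\beta_1)\xi}2-\sin\frac{d\xi}2\Big\}-\dot w\,\frac{2\sin(d\xi/2)}d,$$

where the last fraction means $\xi$ if $d=0$.

If $\hat\nu$ vanished identically, its imaginary part would force $\dot z=0$. Since $|\beta_0+\beta_1|$ is neither zero nor $|d|$, its real part would force $\dot e=0$ and then $\dot w=0$. Thus $\hat\nu$ is a nonzero entire function, and its real zeros are discrete.

We have $\nu*\ell''=0$. Let $l=\lim_{y\to+\infty}\ell''(y)$. Passing to this limit gives $l\,\nu(\mathbb R)=0$, so the bounded function $u=\ell''-l$ also satisfies $\nu*u=0$. Its distributional Fourier transform is therefore supported on a discrete set.

Let $\varphi$ be a Schwartz function with compactly supported Fourier transform. Then $u*\varphi$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It tends to zero at $+\infty$, and hence vanishes. Such functions $\varphi$ are dense in the Schwartz space, so $u=0$. The limiting density is then normal, contrary to the assumption on $\mathcal F$. ∎

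### S3 Proofs of the Theorems

**Upper bounds in Theorems 1, 2, 3 and 5.** Each estimand is a Lipschitz function of the $\pi_{gx}$ and the contrasts $\mu_{gx}-\mu_{hx}$ on the classes considered. The error in a contrast is at most $|z|+|e_1-e_0|/2$. Lemmas 3–5 therefore prove (3) for all three estimands. They also bound its left side by $CD$ on $\mathcal P_0$, and by $C_{\mathcal F}D$ under the conditions of Theorem 3.

The triangle inequality gives $\delta:=D(P,\hat P)\le2\hat D(P)+1/n$. Lemma 2 then gives $E\delta\le Cn^{-1/2}$, and Markov's inequality gives

$$E\frac1{\log(2+1/\delta)}\le\frac C{\log n}+C\,P(\delta>n^{-1/4})\le\frac C{\log n}.$$

All the stated upper bounds follow.

For the confidence interval, coverage follows from Lemma 2 and Markov's inequality. Every law used in the interval satisfies $D(P,\tilde P)\le\hat D(P)+C/(\omega\sqrt n)$, so the same calculation bounds its expected length. ∎

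**Lower bounds in Theorems 2 and 5.** We use Le Cam's two-point inequality. If the laws of two samples have total variation distance at most $1/2$, the larger mean absolute error of any estimator is at least a quarter of the difference between the two estimands.

Take $P(X=1)=3/4$, $P(A=1\mid X)=1/2$, $r_g(x)=\sqrt c$ and $\alpha_g=0$. For mediation, also take $p(1\mid a,x)=(1+a)/3$. All the $\pi_{gx}$ are then at least $1/24$.

*The term $n^{-1/2}$.* Use standard normal errors, $\beta_g=1$ and $t_g=\sqrt c$. Change $\alpha_1$, or $\alpha_{11}$ for mediation, to $n^{-1/2}$. The Kullback–Leibler divergence between the full samples is at most $1/2$, so Pinsker's inequality bounds their total variation distance by $1/2$. Each estimand changes by at least $n^{-1/2}/3$.

*The term $\Delta/\log n$.* Put $\Delta_1=\min(\Delta,1)\ge\Delta/(2B)$. Under $P$, use standard normal errors and

$$\beta_a=1+a\Delta_1,\qquad\text{or}\qquad\beta_{am}=1+am\Delta_1\ \text{ for mediation}.$$

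Then $\tau=\Delta_1/4$ in the first case, and $\mathrm{NDE}=\mathrm{NIE}=\Delta_1/12$ in the second.

Under $\tilde P$, use normal errors with variance $\sigma^2=1/(1+\gamma)$ and put $\tilde\beta_g=\sigma^2\beta_g$. Every estimand is multiplied by $\sigma^2$. Expanding the normal densities shows that the ratio $w_g(y)=f(y-\mu_{gx})/\tilde f(y-\tilde\mu_{gx})$ does not depend on $x$:

$$\log w_g(y)=\frac{\gamma y^2}2-\frac{(1-\sigma^2)\beta_g^2}8+\log\sigma.\tag{12}$$

Set

$$W_n=2+2\sqrt{\log n},\qquad\gamma_0=\min\{1,\tfrac14\log(1/c)\},\qquad\gamma=\gamma_0/W_n^2.$$

Let $\chi(y)$ be the nearest point to $y$ in $[-W_n,W_n]$, and define

$$t_g(y)=\sqrt c\,e^{\gamma W_n\chi(y)},\qquad\tilde t_g(y)=t_g(y)\,w_g(\chi(y)).$$

By (12), both functions are continuous and nondecreasing. Their logarithms are within $2\gamma_0$ of $\frac12\log c$, so their values lie in $[c,1]$. Both laws thus belong to $\mathcal P$ and have interaction at most $\Delta$.

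The law of $(G,X,R^X)$ is the same under $P$ and $\tilde P$, and $q_{gx}=\tilde q_{gx}$ on $[-W_n,W_n]$. Each conditional outcome law has mean in $[-1,1]$ and variance at most one. Including the probability of a missing outcome, the total variation distance for one observation is therefore at most

$$\max_{g,x}\int_{|y|>W_n}(q_{gx}+\tilde q_{gx})\le4e^{-(W_n-1)^2/2}\le3n^{-2}.$$

For $n\ge6$, the distance between the samples is at most $1/2$. The estimands differ by at least $(1-\sigma^2)\Delta_1/12\ge\Delta/(C\log n)$. Taking the larger of the two lower bounds completes the proof. ∎

**Necessity of Assumption 2(b).** In the preceding construction, take $\Delta_1>0$ and a small fixed $\gamma<0$. Set $t_g=\sqrt c$ and $\tilde t_g=t_gw_g$ on the whole line. By (12), $ce^{-By^2}\le\tilde t_g(y)\le1$. The observed laws are identical, whereas $\tau(\tilde P)=\sigma^2\tau(P)\ne\tau(P)$. ∎

**Proof of Theorem 4.** For (i), put $\xi=2\pi/\beta_1$ and $w(u)=1+\eta\sin(\xi u)$, with $\eta>0$ small. In the treated arm, give $Y-\mu_{1x}$ the density $wf$, and replace $t_1(y)$ by $t_1(y)/w(y-\mu_{10})$. Since $w$ has period $|\beta_1|$, both $q_{10}$ and $q_{11}$ are unchanged, and hence so is the observed law.

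After the error is recentered, all bounds defining $\mathcal P^+$ hold for small $\eta$. Both treated means, and therefore the ATE, change by $\eta\xi e^{-\xi^2/2}\ne0$.

For (ii), Lemmas 3 and 4 use only one group at a time, so they apply in $\mathcal P^+$. They give $\tilde\pi_{gx}=\pi_{gx}$ and $\tilde\beta_g=\beta_g$. Put $s=\tilde\alpha_g-\alpha_g$ and $w(u)=\tilde f_g(u-s)/f(u)$. Equality of the observed laws gives

$$w(y-\mu_{g0})=w(y-\mu_{g1})=t_g(y)/\tilde t_g(y)$$

almost everywhere. Thus $w$ is twice continuously differentiable, has period $|\beta_g|$, and is at most $1/c$.

Expand $w(u)=\sum_kw_ke^{i\xi_ku}$, where $\xi_k=2\pi k/|\beta_g|$ and $|w_k|\le1/c$. Since $\tilde f_g$ has mean zero,

$$|s|=\Big|\int u\,w(u)f(u)\,du\Big|\le\frac2c\sum_{k\ge1}\xi_ke^{-\xi_k^2/2}.$$

The function $\xi e^{-\xi^2/2}$ decreases for $\xi\ge1$. Adding the bounds for the two arms proves (ii). ∎

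**The table in Section 4.** The first row is Theorem 2 with $\Delta=0$. In the second row, the upper bound follows from Lemmas 2 and 4. The lower bound follows from the pair in (12) with $\Delta=0$, whose confounder coefficients differ by $1-\sigma^2$. For the third row, apply the periodic change from Theorem 4(i) in both arms. It preserves the common error law and the observed distribution, and it changes the intercept. ∎
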